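\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cart}{\operatorname{CART}}
\newcommand{\std}{\opt_{\operatorname{std}}}
\newcommand{\amb}{\opt_{\operatorname{amb},r}}
\newcommand{\weak}[1]{\opt_{\operatorname{weak}}(\cart_r(#1))}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Sharp bounds on the price of ambiguous feedback for non-decreasing multi-class functions and families of bounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

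\begin{abstract}
We study two mistake-bound models in which the learner labels $r$ inputs per round and is told only whether all $r$ labels are right. For families $F$ of non-decreasing functions with $k\ge3$ labels, Feng, Geneson, Lee, and Slettnes asked to narrow a polynomial gap in one model and an exponential gap in the other. We close both gaps for every fixed $k$. For large $F$, the worst-case number of mistakes is $\Theta(r^{k-1}\ln|F|/\ln r)$ when the inputs of a round arrive together. It is asymptotic to $\Cat_{k-2}\binom r{k-2}2^{r-k+2}\ln|F|$ when they arrive one at a time, where $\Cat_{k-2}$ is a Catalan number.

The factor $1/\ln r$ comes from a general result. For every family of bounded VC dimension whose growth function $\pi_F(r)$ is at least $r^{1+\varepsilon}$, we improve both the halving bound and the known bound on the price of bandit feedback by a factor of order $\ln r$, and we construct families showing that the new bounds are sharp. If such a family has a finite standard mistake bound, then its optimal mistake bound with $r$ simultaneous inputs is $\Theta(\pi_F(r))$.
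\end{abstract}

\section{Introduction}

This paper concerns versions of the mistake-bound model \cite{Littlestone} in which one bit of feedback covers several guesses. A deterministic learner knows a nonempty family $F$ of functions from a set $X$ to $Y=\{0,\dots,k-1\}$, and an adversary hides a function $f\in F$. In the standard model, each round consists of an input $x$, a guess, and the announcement of $f(x)$. The least number of mistakes that a learner can guarantee is denoted $\std(F)$.

Auer and Long \cite{AuerLong} considered two models with $r$ inputs per round. In both, the round ends with the answer \textit{yes} if every guess was right and \textit{no} otherwise, and each \textit{no} counts as one mistake. In the $r$-input weak reinforcement model, the learner sees the whole tuple $Q=(x_1,\dots,x_r)$ and then guesses $f(Q)=(f(x_1),\dots,f(x_r))$. This is bandit learning of the family $\cart_r(F)$ of maps $Q\mapsto f(Q)$, and the optimal mistake bound is denoted $\weak F$. In the $r$-input delayed, ambiguous reinforcement model, the adversary chooses $x_{i+1}$ after seeing the guess for $x_i$. The optimal mistake bound is then denoted $\amb(F)$.

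Feng, Geneson, Lee, and Slettnes \cite{FGLS} proved that for non-decreasing functions with two labels, these quantities are asymptotic to $r\ln|F|$ and $2^r\ln|F|$ respectively. For non-decreasing functions with $k$ labels, they recorded the bounds
\begin{align*}
(1-o(1))\frac{r}{2^{k-2}}\ln|F|&\le\weak F\le\binom{r+k-1}{k-1}\ln|F|,\\
(1-o(1))2^{r-k+2}\ln|F|&\le\amb(F)\le k^r\ln|F|
\end{align*}
of Feng, Lee, and Slettnes \cite{FLS}, and posed the problem of narrowing the gaps. They also asked for bounds that apply to general families. Geneson and Tang \cite{GT} later proved that both quantities are at most $(1+o(1))(k^r\ln k)\std(F)$ as $k\to\infty$, which is sharp for linear functions; see also \cite{GLT}. That bound is exponential in $r$, and to our knowledge the two gaps above have not been narrowed.

In Section~\ref{section:weak}, we show for each fixed $k\ge3$ that the first upper bound can be improved by a factor of order $\ln r$, and by no more. No such improvement is possible for $k=2$. The bound in \cite{FLS} is a case of the halving bound $\weak F\le\pi_F(r)\ln|F|$, where $\pi_F(r)$ is the largest number of possible answers to a tuple of $r$ inputs. For every fixed $\varepsilon>0$ and every family of bounded graph dimension (VC dimension, when $k=2$), we prove that
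\[
\weak F=O\left(\left(\pi_F(r)+r^{1+\varepsilon}\right)\left(1+\frac{\ln|F|}{\ln r}\right)\right).
\]
The halving learner makes the number of consistent functions decay at rate $1/\pi_F(r)$. Our learner tracks the number of answers that remain possible, over all tuples at once, and makes it decrease linearly. The proof uses an exponential potential in the manner of Erd\H{o}s and Selfridge \cite{ES} and a counting argument like the one behind Occam's razor \cite{BEHW}. In the same section we remove the factor $2^{-(k-2)}$ from both lower bounds.

In Section~\ref{section:amb}, we show that the coefficient $k^r$ in the second upper bound can be replaced by $\Theta(r^{k-2}2^r)$. We also prove a lower bound with the same leading constant. The following table gives the resulting range of the coefficient of $\ln|F|$ over non-decreasing families, for fixed $k\ge3$, as $|F|\to\infty$ and then $r\to\infty$. Here $\Cat_a=\frac1{a+1}\binom{2a}a$.
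\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & smallest coefficient & largest coefficient\\\hline
$\weak F$ & $(1+o(1))r$ & $\Theta(r^{k-1}/\ln r)$\\
$\amb(F)$ & $(1+o(1))2^r$ & $(1+o(1))\Cat_{k-2}\binom r{k-2}2^{r-k+2}$
\end{tabular}
\end{center}
Statements with two successive limits refer to both the lower and the upper limit in the first variable.

In Section~\ref{section:std}, we compare $\weak F$ to $\std(F)$. With $K$ labels, bandit feedback multiplies the standard mistake bound by $O(K\ln K)$ \cite{AuerLong,DH,Long}. The logarithm is necessary in general for deterministic learners \cite{Long,Geneson}, although randomized learners can avoid it \cite{FHMM}. Renaming the possible answers to each tuple, as in \cite{Raman}, therefore gives $\weak F=O(\pi_F(r)\ln\pi_F(r))\std(F)$. We remove the logarithm for deterministic learners whenever the graph dimension is bounded and $\pi_F(r)\ge r^{1+\varepsilon}$, and we give a matching construction.

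Section~\ref{section:future} lists the questions that our results leave open.

\section{Bounds on $\weak F$}\label{section:weak}

We begin with a learner strategy for general families, and then give adversary strategies for non-decreasing families.

\begin{dfn}
The \emph{growth function} of $F$ is $\pi_F(s)=\max_{Q\in X^s}|\{f(Q):f\in F\}|$. The \emph{graph dimension} of $F$ \cite{Natarajan} is the VC dimension of the system of graphs $\{(x,f(x)):x\in X\}\subseteq X\times Y$, where $f$ ranges over $F$.
\end{dfn}

\begin{dfn}
Let $d=k-1\ge1$, and let $F_{N,k}$ be the family of all non-decreasing functions from $\{1,\dots,N\}$ to $Y$. A family is \emph{non-decreasing} if it is a subset of some $F_{N,k}$. For $1\le j\le d$, the \emph{threshold} $t_j$ of $f\in F_{N,k}$ is the least $x$ with $f(x)\ge j$, or $N+1$ if there is none. Thus $f(x)=|\{j:t_j\le x\}|$, and each sequence $1\le t_1\le\dots\le t_d\le N+1$ arises from exactly one function.
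\end{dfn}

\begin{remark}\label{remark:dim}
If the graphs of $F$ shatter $D$ points, then $2^D\le\pi_F(D)$. A non-decreasing family has $\pi_F(s)\le\binom{s+d}d$, so its graph dimension is bounded in terms of $k$. Also $|F_{N,k}|=\binom{N+d}d$, so $\ln|F_{N,k}|=(d+o(1))\ln N$.
\end{remark}

\begin{dfn}
In each round of the \emph{elimination game} on a finite family $H$, the adversary chooses $Q\in X^r$, the learner chooses $y\in Y^r$, and every $h\in H$ with $h(Q)=y$ is eliminated. The functions not yet eliminated are the \emph{survivors}.
\end{dfn}

A learner in the weak reinforcement model can follow any strategy for the elimination game by forgetting the rounds that end in \textit{yes}. Each mistake is then one round of the elimination game.

\subsection{An upper bound for families of bounded dimension}

We use three classical facts about a set system of VC dimension at most $D$.
\begin{itemize}
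\item It has at most $(s+1)^D$ traces on any $s$ points (Sauer \cite{Sauer}).
\item Its dual system has VC dimension less than $2^{D+1}$ (Assouad \cite{Assouad}).
\item If it has $g$ traces on a finite set, then at most $Dg$ unordered pairs of these traces differ in exactly one point (Haussler, Littlestone, and Warmuth \cite{HLW}).
\end{itemize}
The last fact implies that the growth function cannot increase abruptly.

\begin{lem}\label{lemma:doubling}
If $F$ has graph dimension at most $D\ge1$ and $r\ge2D$, then $\pi_F(jr)\le(jk)^{2D}\pi_F(r)$ for every integer $j\ge1$.
\end{lem}

\begin{proof}
Let $g(s)$ be the largest number of traces of the graphs of $F$ on at most $s$ points of $X\times Y$. Then $g(s)\le\pi_F(s)\le g(ks)$.

Take a set attaining $g(s)$. If it has fewer than $s$ points, then $g(s-1)=g(s)$. Otherwise, deleting a point lowers the number of traces by the number of pairs that differ only at that point, which for some point is at most $Dg(s)/s$. In both cases $g(s-1)\ge(1-D/s)g(s)$. For $s>2D$, this gives
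\[
\frac{g(s)}{g(s-1)}\le1+\frac{2D}s\le\left(\frac s{s-1}\right)^{2D}.
\]
Multiplying over $r<s\le jkr$ yields $\pi_F(jr)\le g(jkr)\le(jk)^{2D}g(r)\le(jk)^{2D}\pi_F(r)$.
\end{proof}

The next lemma is the main step. We score each tuple of inputs by the number of classes into which it divides the survivors, with a discount for length. If a tuple has nearly the highest score, then the next $r$ inputs must leave many of its classes undivided, since appending them would otherwise give too high a score. An undivided class can be eliminated entirely by one guess.

\begin{lem}\label{lemma:core}
Let $n,m\ge2$ and $\gamma\ge1$. Let $S$ be a family of at most $n$ functions on a set $X$ of at most $m$ inputs, and suppose that $\pi_S(jr)\le(5/4)^jB$ for all integers $j\ge1$. Then the learner can eliminate all of $S$ within
\[
10B+\frac n\gamma+O\left(\gamma r(\ln m)(\ln n)^2\right)
\]
rounds, where the implied constant is absolute. Each guess has the form $h(Q)$ with $h\in S$.
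\end{lem}

\begin{proof}
We may assume that $B\le n$. For $j\ge1$ and $G\in X^{jr}$, divide the current survivors into \emph{$G$-classes} according to their values on $G$. Let $\nu(G)$ be the number of nonempty $G$-classes, and define the \emph{score} of $G$ as
\[
u(G)=(4/5)^j\nu(G).
\]
Scores start at no more than $B$ and never increase. While there is a survivor, each $G\in X^r$ has score at least $4/5$.

Let $B_i=(3/4)^iB$. The learner plays in stages $i=0,1,\dots$, where all scores are at most $B_i$ when stage $i$ begins. During stage $i$, call $G$ \emph{active} if $u(G)>3B_i/4$. The stage ends when no tuple is active. No survivors remain once $B_i<4/5$, so only $O(\ln n)$ stages are played. In each of them, an active tuple of length $jr$ satisfies $(4/5)^jn>3/5$, and hence $j=O(\ln n)$. The number of active tuples is therefore at most some $A$ with $\ln A=O(r\ln m\ln n)$.

Suppose that the adversary presents $Q$ during stage $i$. If some $Q$-class has more than $\gamma$ members, the learner eliminates it. There are at most $n/\gamma$ such rounds in the whole game. Call all other rounds \emph{light}.

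In a light round, consider eliminating a uniformly random nonempty $Q$-class. Fix an active tuple $G$ of length $jr$, and let $\Delta$ be the resulting decrease in $u(G)$. At most $\gamma$ functions are eliminated, so $0\le\Delta\le\gamma$. Let $a$ be the number of nonempty $G$-classes that lie inside a single $Q$-class. The concatenation $GQ$ divides each of the other nonempty $G$-classes into at least two parts, so $\nu(GQ)\ge a+2(\nu(G)-a)$. It follows that
\[
(4/5)^ja\ge2u(G)-\frac54u(GQ)\ge\frac32B_i-\frac54B_i=\frac{B_i}4.
\]
Each of these $a$ classes disappears with probability $1/\nu(Q)$, and $\nu(Q)\le5B_i/4$. Hence $\EE(\Delta)\ge1/5$. Since $e^{-z}\le1-z/2$ for $0\le z\le1$, we get $\EE(e^{-\Delta/\gamma})\le1-\frac1{10\gamma}$.

Now consider the potential
\[
W=\sum_{G\text{ active}}e^{u(G)/\gamma}.
\]
No tuple becomes active in the course of a stage, so $W$ does not increase during a stage. By linearity of expectation, in each light round there is a $Q$-class whose elimination multiplies $W$ by at most $1-\frac1{10\gamma}$. The learner eliminates such a class.

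At the start of stage $i$ we have $W\le Ae^{B_i/\gamma}$, and until the stage ends we have $W>e^{3B_i/(4\gamma)}$. Thus the stage has at most $1+10\gamma\ln A+\frac52B_i$ light rounds. Summing over the stages and using $\sum_iB_i\le4B$ proves the lemma.
\end{proof}

We pass from small families to arbitrary finite families by sampling.

\begin{lem}\label{lemma:phase}
Fix $k$, $D\ge1$, and $0<\varepsilon\le1$. There is a constant $C_1$ such that the following holds for all sufficiently large $r$. For every finite family $H$ of graph dimension at most $D$ and every probability measure $\mu$ on $H$, the learner can reduce the measure of the survivors to at most $r^{-\varepsilon/2}$ within $C_1(\pi_H(r)+r^{1+\varepsilon})$ rounds of the elimination game.
\end{lem}

\begin{proof}
All constants in this proof, and the required size of $r$, depend only on $k$, $D$, and $\varepsilon$. Set
\[
K=\pi_H(r)+r^{1+\varepsilon},\qquad\gamma=r^{2\varepsilon/3},\qquad n=\floor{\gamma K},\qquad\delta=r^{-\varepsilon/2}.
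\]
Sauer's bound gives $\pi_H(r)\le(kr+1)^D$, so $\ln K$ and $\ln n$ are $O(\ln r)$.

First let $S\subseteq H$ have at most $n$ members. The values of $S$ at an input $x$ are determined by the $k$ sets $\{h\in S:h(x)=y\}$, each of which is a trace of the dual system on $S$. By the bounds of Assouad and Sauer, the inputs fall into at most $m=(n+1)^{k2^{D+1}}$ types, and the learner may identify inputs of the same type. By Lemma~\ref{lemma:doubling}, the hypothesis of Lemma~\ref{lemma:core} holds with $B=K\max_{j\ge1}(4/5)^j(jk)^{2D}=O(K)$. So the learner can eliminate $S$ within
\[
O\left(K+r^{1+2\varepsilon/3}(\ln r)^3\right)=O(K)
\]
rounds. Choose $C_1$ so that $T=\floor{C_1K}$ rounds suffice for every such $S$.

Now consider $T$ rounds of the elimination game on $H$, with the learner restricted to guesses of the form $h(Q)$ for $h\in H$. Say that the learner wins if the final survivors have measure at most $\delta$. Since $H$ distinguishes only finitely many types of inputs, this is a finite game of perfect information. If the learner has no winning strategy, then the adversary has a deterministic winning strategy. Suppose so, and fix one.

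The learner has at most $K$ choices in each round, so at most $K^T$ final sets of survivors can occur against this strategy. Each has measure greater than $\delta$. The probability that $n$ independent samples from $\mu$ miss at least one of these sets is at most
\[
K^T(1-\delta)^n\le\exp\left(C_1K\ln K-Kr^{\varepsilon/6}+1\right)<1
\]
for large $r$. Hence some $S\subseteq H$ with $|S|\le n$ meets every possible final set of survivors. However, the learner can eliminate all of $S$ within $T$ rounds using permitted guesses. This is a contradiction.
\end{proof}

\begin{thm}\label{theorem:size}
Fix $k$, $D\ge1$, and $0<\varepsilon\le1$. There is a constant $C$ such that for all $r\ge C$ and all finite families $F$ of graph dimension at most $D$,
\[
\weak F\le C\left(\pi_F(r)+r^{1+\varepsilon}\right)\left(1+\frac{\ln|F|}{\ln r}\right).
\]
\end{thm}

\begin{proof}
The learner plays in phases. In each phase it applies Lemma~\ref{lemma:phase} to the uniform measure on the current survivors in $F$. A phase contains at most $C_1(\pi_F(r)+r^{1+\varepsilon})$ mistakes, and a completed phase multiplies the number of survivors by at most $r^{-\varepsilon/2}$. The hidden function always survives, so at most $2\ln|F|/(\varepsilon\ln r)$ phases are completed.
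\end{proof}

\subsection{Lower bounds for non-decreasing families}

The following adversary strategy matches Theorem~\ref{theorem:size}.

\begin{thm}\label{theorem:grid}
Let $r\ge d$, $N\ge d$, and $b=\floor{r/d}+1$. Then
\[
\weak{F_{N,k}}\ge(b^d-1)\floor{\log_b(N/d)}.
\]
\end{thm}

\begin{proof}
Let $m=\floor{\log_b(N/d)}$. The adversary maintains disjoint intervals $I_1<\dots<I_d$ in $\{1,\dots,N\}$ such that every function with $t_j\in I_j$ for all $j$ is consistent with the answers so far. Initially each interval has $b^m$ elements.

The adversary cuts each interval into $b$ equal subintervals and presents the right endpoints of the first $b-1$. This uses $d(b-1)\le r$ inputs, and the tuple is filled out with repetitions. For $x\in I_j$, a function under consideration has value $j$ if $t_j\le x$ and value $j-1$ otherwise. Thus each of the $b^d$ ways to choose a subinterval of every $I_j$ determines an answer, and these answers are distinct.

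The adversary presents this tuple $b^d-1$ times and says \textit{no} each time. Some choice of subintervals has an answer that was never guessed, and these subintervals replace $I_1,\dots,I_d$. This step can be carried out $m$ times.
\end{proof}

For $k\ge3$ and non-decreasing $F$, Remark~\ref{remark:dim} gives $\pi_F(r)+r^2=O(r^{k-1})$. Moreover, $N\ge2r$ and $r\ge d$ imply $N/d\ge b$. So Theorem~\ref{theorem:size} with $\varepsilon=1$ and Theorem~\ref{theorem:grid} together close the first gap.

\begin{thm}\label{theorem:weak}
Fix $k\ge3$ and let $r$ be sufficiently large. Every non-decreasing $F$ with $|F|\ge r$ satisfies $\weak F=O(r^{k-1}\ln|F|/\ln r)$. For all $N\ge2r$,
\[
\weak{F_{N,k}}=\Theta\left(\frac{r^{k-1}}{\ln r}\ln|F_{N,k}|\right).
\]
The implied constants depend only on $k$.
\end{thm}

We turn to lower bounds that hold for every non-decreasing family. The proof treats both models at once, by applying the two-label strategies of \cite{FGLS} to one threshold at a time.

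\begin{thm}\label{theorem:every}
Fix $k$ and $r$. Uniformly over non-decreasing families $F$, as $|F|\to\infty$,
\begin{align*}
\weak F&\ge(1-o(1))\,r\ln|F|,\\
\amb(F)&\ge(1-o(1))(2^r-1)\ln|F|.
\end{align*}
In both models, the adversary can achieve the bound by saying \textit{no} in every round.
\end{thm}

\begin{proof}
Let $q=r+1$ in the weak reinforcement model and $q=2^r$ in the delayed model.

First consider $n$ distinct non-decreasing functions with labels $0$ and $1$. Suppose that $m$ of them are consistent with the answers so far, and order these by threshold. For $1\le i<m$, the $i$th threshold is an input that separates the first $i$ functions from the rest. The adversary can therefore ensure that the guesses in a round agree with at most $\lceil m/q\rceil$ of the functions. In the weak model, it cuts them into $r+1$ nearly equal blocks. In the delayed model, it repeatedly bisects the functions that agree with the guesses made so far in the round.

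Since $\lceil m/q\rceil\le(m+q-1)/q$, each \textit{no} multiplies $m+q-1$ by at least $1-1/q\ge e^{-1/(q-1)}$. After any number of rounds up to $(q-1)\ln(n/q)$, we thus have $m+q-1\ge q$. So the adversary can say \textit{no} at least $(q-1)\ln(n/q)-1$ times and keep a consistent function.

For general $k$, let $\ell=1+\log_2|F|$. The adversary constructs nonempty families $F=V_0\supseteq V_1\supseteq\dots\supseteq V_d$ in $d$ stages. After stage $j$, the members of $V_j$ are consistent with all answers and have the same thresholds $t_1,\dots,t_j$.

In stage $j$, divide $V_{j-1}$ into classes according to $t_j$, and group the classes by the integer part of the binary logarithm of their size. Some group contains at least $|V_{j-1}|/\ell$ functions. If it has $n_j$ classes, then each of them has at least $|V_{j-1}|/(2\ell n_j)$ members. These classes define $n_j$ distinct two-label functions $x\mapsto\mathbf 1[f(x)\ge j]$. The adversary plays the strategy above on these functions, reading each guess $y$ as $\mathbf 1[y\ge j]$. It then lets $V_j$ be a class whose two-label function is still consistent. Every member of this class is consistent with the answers in the actual game.

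As $|V_d|=1$, we have $n_1\cdots n_d\ge|F|/(2\ell)^d$. The total number of rounds is therefore at least $(q-1)(\ln|F|-d\ln(2\ell q))-d=(1-o(1))(q-1)\ln|F|$.
\end{proof}

\begin{remark}
A non-decreasing family that uses only the labels $0$ and $1$ satisfies $\weak F\le(r+1)\ln|F|$ and $\amb(F)\le2^r\ln|F|$ \cite{FGLS}. So both bounds in Theorem~\ref{theorem:every} are asymptotically sharp as $r\to\infty$, for every $k$. These families have $\pi_F(r)\le r+1$, so they also show that Theorem~\ref{theorem:size} fails for $\varepsilon=0$.
\end{remark}

\section{Bounds on $\amb(F)$}\label{section:amb}

In the delayed model, we show that counting the possible answers gives the right bound for $F_{N,k}$, including the leading constant. The count depends on how the guesses in a round distribute the thresholds.

\begin{dfn}
Suppose that the distinct inputs presented so far in a round are $x_1<\dots<x_s$, and that the guesses agree with a non-decreasing function. Let $y_i$ be the guess at $x_i$, and put $(x_0,y_0)=(0,0)$ and $(x_{s+1},y_{s+1})=(N+1,d)$. A function in $F_{N,k}$ agrees with the guesses exactly when it has $y_{i+1}-y_i$ thresholds in the \emph{gap} $(x_i,x_{i+1}]$ for each $i$. The nonzero differences $y_{i+1}-y_i$ form a partition $\lambda$ of $d$, which we call the \emph{shape} of the guesses.
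\end{dfn}

A round begins with the shape $(d)$. A new input inside a gap with $a\ge1$ thresholds has $a+1$ possible labels. Two of them leave the shape $\lambda$ unchanged. The others produce the shapes $\lambda^{a,i}$ for $1\le i\le a-1$, where $\lambda^{a,i}$ is obtained by replacing one part $a$ with the parts $i$ and $a-i$. Any other input has just one possible label, which leaves the shape unchanged. This leads to the recurrence
\begin{equation}\label{eq:rec}
U_{s+1}(\lambda)=2U_s(\lambda)+\max_{a\in\lambda}\sum_{i=1}^{a-1}U_s(\lambda^{a,i}).
\end{equation}
Let $L_s(\lambda)$ be the solution with $L_0(\lambda)=1$ for all $\lambda$. Let $P_s(\lambda)$ be the solution with $P_0(1,\dots,1)=1$ and $P_0(\lambda)=0$ for all other $\lambda$.

\begin{lem}\label{lemma:catalan}
For fixed $k\ge2$, both $L_s(d)$ and $P_s(d)$ equal $(1+o(1))\Cat_{k-2}\binom s{k-2}2^{s-k+2}$ as $s\to\infty$.
\end{lem}

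\begin{proof}
Let $U$ be either solution. For a partition $\lambda$ of $d$ with $d-z$ parts, put $c(\lambda)=\prod_{a\in\lambda}\Cat_{a-1}$, where parts are counted with multiplicity. We prove by induction on $z$ that
\[
U_s(\lambda)=(c(\lambda)+o(1))\binom sz2^{s-z}.
\]
If $z=0$, then $\lambda=(1,\dots,1)$ and $U_s(\lambda)=2^s$.

If $z\ge1$, then $\lambda$ has a part $a\ge2$. For every such part, the Catalan recurrence $\sum_{i=1}^{a-1}\Cat_{i-1}\Cat_{a-i-1}=\Cat_{a-1}$ gives $\sum_{i=1}^{a-1}c(\lambda^{a,i})=c(\lambda)$. Parts equal to $1$ give an empty sum in \eqref{eq:rec}. The inductive hypothesis now yields
\[
\frac{U_{s+1}(\lambda)}{2^{s+1}}-\frac{U_s(\lambda)}{2^s}=(c(\lambda)+o(1))\binom s{z-1}2^{-z}.
\]
Summing over $s$ completes the induction. The lemma is the case $\lambda=(d)$, where $z=k-2$.
\end{proof}

\begin{thm}\label{theorem:ambupper}
For non-decreasing $F$, $\amb(F)\le L_r(d)\ln|F|$.
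\end{thm}

\begin{proof}
Let $V\subseteq F$ be the set of functions consistent with the earlier rounds. When $s$ inputs of the current round remain, let $\lambda$ be the shape, and let $V'$ consist of the members of $V$ that agree with the guesses so far. The learner maintains the inequality
\[
\frac{|V'|}{L_s(\lambda)}\ge\frac{|V|}{L_r(d)},
\]
which holds at the start of the round. The possible labels $y$ for the next input divide $V'$ into sets $V'_y$ and produce shapes $\lambda_y$. By \eqref{eq:rec}, $\sum_yL_{s-1}(\lambda_y)\le L_s(\lambda)$. Hence some $y$ has $|V'_y|/L_{s-1}(\lambda_y)\ge|V'|/L_s(\lambda)$, and the learner guesses it.

At the end of the round, $|V'|\ge|V|/L_r(d)$. Each mistake thus multiplies $|V|$ by at most $1-1/L_r(d)$, and the bound follows.
\end{proof}

For the lower bound, the adversary spends most of each round making the learner commit to one of many disjoint subfamilies. It uses the last few inputs to play a separate game on that subfamily.

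\begin{thm}\label{theorem:amblower}
For fixed $k\ge2$ and $1\le p\le r$, as $N\to\infty$,
\[
\amb(F_{N,k})\ge(1-o(1))P_{r-p}(d)(2^p-1)\ln|F_{N,k}|.
\]
\end{thm}

\begin{proof}
Let $s=r-p$ and $N\ge2^r$. The adversary always says \textit{no}, and it chooses the first $s$ inputs of every round by the same deterministic rule. When $j\ge1$ of these inputs remain and the shape is $\lambda$, it takes a part $a$ that attains the maximum in the recurrence for $P_j(\lambda)$. It presents the midpoint, rounded down, of a gap with $a$ thresholds. If the guesses ever fail to agree with a non-decreasing function, it finishes the round arbitrarily.

By \eqref{eq:rec}, exactly $P_s(d)$ sequences $\sigma$ of $s$ guesses end in the shape $(1,\dots,1)$. For each such $\sigma$, let $F_\sigma$ be the set of functions in $F_{N,k}$ that agree with $\sigma$ on the corresponding inputs. Its thresholds range freely over $d$ different gaps, each with at least $\floor{N/2^s}$ elements. Hence $\ln|F_\sigma|=(1-o(1))\ln|F_{N,k}|$. By Theorem~\ref{theorem:every}, there is an integer
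\[
v=(1-o(1))(2^p-1)\ln|F_{N,k}|
\]
such that, for each $\sigma$, the adversary has a strategy in the $p$-input delayed model that keeps a member of $F_\sigma$ consistent through $v$ answers of \textit{no}. Whenever the guesses in a round begin with $\sigma$, the adversary uses the last $p$ inputs to play the next round of this strategy. Once $\sigma$ has occurred $v$ times, it chooses these inputs arbitrarily.

Suppose that the guesses in a round do not begin with $\sigma$, and consider the first guess that departs from $\sigma$. The inputs up to and including that position are the ones corresponding to $\sigma$, so this guess is wrong for every member of $F_\sigma$. Such a round therefore rules out no member of $F_\sigma$.

After $P_s(d)v$ rounds, some $\sigma$ has occurred at most $v$ times. Then $F_\sigma$ still contains a function consistent with all of the answers.
\end{proof}

Taking $p=\lceil\sqrt r\rceil$ and applying Lemma~\ref{lemma:catalan} to the last two theorems closes the second gap.

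\begin{thm}\label{theorem:amb}
For fixed $k\ge2$, as $N\to\infty$ and then $r\to\infty$,
\[
\amb(F_{N,k})=(1+o(1))\Cat_{k-2}\binom r{k-2}2^{r-k+2}\ln|F_{N,k}|.
\]
The corresponding upper bound holds for every non-decreasing family.
\end{thm}

For $k=2$, this recovers the asymptotics in \cite{FGLS}, where the ratio of $\amb(F)$ to $\weak F$ is asymptotic to $2^r/r$. Theorems~\ref{theorem:weak} and \ref{theorem:amb} show that this ratio is $\Theta(2^r\ln r/r)$ for $F_{N,k}$ with any fixed $k\ge3$.

\section{Comparing $\weak F$ to $\std(F)$ for families of bounded dimension}\label{section:std}

Lemma~\ref{lemma:phase} also gives a bound in terms of $\std(F)$, which applies to infinite families. As in \cite{AuerLong,Long}, the learner keeps weighted copies of the standard optimal algorithm \cite{Littlestone,DSBS}. To control the growth function of their predictions, we use only copies that agree with a member of $F$ on every $r$ inputs. This condition is a form of the irreducibility of Ghazi, Golowich, Kumar, and Manurangsi \cite{GGKM}.

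\begin{thm}\label{theorem:std}
Fix $k$, $D\ge1$, and $0<\varepsilon\le1$. There is a constant $C$ such that for all $r\ge C$ and all families $F$ of graph dimension at most $D$,
\[
\weak F\le C\left(\pi_F(r)+r^{1+\varepsilon}\right)\std(F).
\]
\end{thm}

\begin{proof}
Let $M=\std(F)$. If $M=0$, then $F$ has only one member, so we may assume that $1\le M<\infty$. Put $\delta=r^{-\varepsilon/2}$ and $\Lambda=kr/\delta$, and give each nonempty $E\subseteq F$ the weight $\Lambda^{\std(E)}$.

Write $E_{x,y}=\{f\in E:f(x)=y\}$. For each $x$, there is at most one $y$ for which $E_{x,y}$ is nonempty and $\std(E_{x,y})=\std(E)$. Indeed, with two such labels the adversary could force a mistake at $x$ and then force $\std(E)$ more. Let $h_E(x)$ be this label if it exists, and $0$ otherwise.

For $Q\in X^r$, the \emph{children of $E$ at $Q$} are the nonempty sets $E_{x,y}$ for which $x$ is an entry of $Q$ and $y\ne h_E(x)$. Their union contains every $f\in E$ with $f(Q)\ne h_E(Q)$. There are at most $kr$ children and each has a smaller value of $\std$ than $E$, so their total weight is at most $\delta$ times the weight of $E$. Call $E$ \emph{regular} if for every $Q\in X^r$ there is an $f\in E$ with $f(Q)=h_E(Q)$. If $E$ is not regular, then it is the union of its children at some $Q$.

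The learner keeps a finite list of nonempty subfamilies whose union contains the hidden function, starting with $F$ alone. It plays in phases. Before each phase, it repeatedly replaces any member of the list that is not regular with children that cover it. This process terminates because $\std$ decreases, and it does not increase the total weight.

Let $H$ be the set of functions $h_E$ with $E$ on the resulting list. Let $\mu(h)$ be the fraction of the total weight carried by the members $E$ with $h_E=h$. On any $r$ inputs, each member of $H$ agrees with a member of $F$. Hence $\pi_H(r)\le\pi_F(r)$, and $H$ has graph dimension at most $D$ because $r>D$. The learner follows Lemma~\ref{lemma:phase} until the survivors in $H$ have measure at most $\delta$. The phase contains at most $C_1(\pi_F(r)+r^{1+\varepsilon})$ mistakes.

At the end of the phase, each $E$ for which $h_E$ was eliminated is replaced with its children at the tuple $Q$ that eliminated $h_E$. The guess $h_E(Q)$ was wrong in that round, so if $E$ contained the hidden function, then so does one of these children. The members that stay on the list carry at most a $\delta$ fraction of the old total weight, and so do the new children. A completed phase therefore multiplies the total weight by at most $2\delta$.

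The total weight starts at $\Lambda^M$ and is always at least $1$. So the number of completed phases is at most
\[
\frac{M\ln\Lambda}{\ln(1/(2\delta))}=\frac{M\ln(kr^{1+\varepsilon/2})}{\ln(r^{\varepsilon/2}/2)}=O(M).
\]
At most one further phase is started, and the theorem follows.
\end{proof}

\begin{cor}\label{cor:growth}
Fix a family $F$ with $\std(F)<\infty$, and suppose for some $\varepsilon>0$ that $\pi_F(r)\ge r^{1+\varepsilon}$ for all large $r$. Then $\weak F=\Theta(\pi_F(r))$ as $r\to\infty$.
\end{cor}

\begin{proof}
The values of $f\in F$ on $s$ given inputs are determined by the positions at which an optimal standard learner errs and the correct labels there. Thus $\pi_F$ is bounded by a polynomial, and $F$ has finite graph dimension by Remark~\ref{remark:dim}. Theorem~\ref{theorem:std} gives the upper bound. For the lower bound, the adversary repeats a tuple with $\pi_F(r)$ possible answers and says \textit{no} in the first $\pi_F(r)-1$ rounds.
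\end{proof}

The next construction shows that Theorems~\ref{theorem:size} and \ref{theorem:std} are both sharp up to a constant factor for every fixed $D\ge2$, even with two labels.

\begin{thm}\label{theorem:tree}
For all $r>D\ge1$ and $m\ge1$, there is a family $F$ with two labels and graph dimension at most $D$ such that $|F|=\binom rD^m$, $\pi_F(r)\le\sum_{i=0}^D\binom ri$, $\std(F)\le Dm$, and
\[
\weak F\ge m\left(\binom rD-1\right).
\]
\end{thm}

\begin{proof}
Take a complete rooted tree of depth $m$ in which each internal vertex $v$ has $\binom rD$ children. Give $v$ its own set $X_v$ of $r$ inputs, and label the edges to its children with the $D$-element subsets of $X_v$. For each leaf, $F$ contains the indicator function of the union of the labels on the path to that leaf. Each function equals $1$ on exactly $Dm$ inputs. A standard learner that guesses $1$ only where it has already seen a $1$ therefore makes at most $Dm$ mistakes.

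Let $Z$ be a set of $s$ inputs, and put $s_v=|Z\cap X_v|$. Consider a nonzero restriction to $Z$ of a member of $F$, and let $v$ be the deepest vertex for which it has a $1$ in $Z\cap X_v$. The vertex $v$ determines the labels on the path above it, so the restriction is determined by $v$ and its values on $Z\cap X_v$. The number of restrictions is therefore at most
\[
1+\sum_v\sum_{i=1}^D\binom{s_v}i\le\sum_{i=0}^D\binom si.
\]
This bounds $\pi_F$. Taking $s=D+1$ and using Remark~\ref{remark:dim} bounds the graph dimension.

The adversary starts at the root. At each internal vertex $v$ that it reaches, it presents the inputs of $X_v$ for $\binom rD-1$ rounds and says \textit{no} each time. It then moves along an edge whose label has an indicator that was not guessed. The function at the final leaf is consistent with every answer.
\end{proof}

\section{Future Work}\label{section:future}

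Theorem~\ref{theorem:amb} gives the leading constant in the delayed model, but Theorem~\ref{theorem:weak} determines $\weak{F_{N,k}}$ only up to a factor depending on $k$. What is the leading constant? For $k=3$, Theorem~\ref{theorem:grid} shows that the coefficient of $\ln|F_{N,3}|$ is at least $(1-o(1))r^2/(8\ln r)$. It would also be interesting to have sharp bounds in both models when $k$ grows with $r$.

Corollary~\ref{cor:growth} does not cover families whose growth function is $r^{1+o(1)}$. Some assumption of superlinear growth is needed to save a factor of $\ln r$ in Theorem~\ref{theorem:size}, but we do not know whether it is needed in Theorem~\ref{theorem:std}. Does $\weak F=O(\pi_F(r))$ hold for every fixed family with $\std(F)<\infty$?

Finally, the learner in Lemma~\ref{lemma:phase} is obtained by an existence argument. Can the bound in Theorem~\ref{theorem:weak} for $F_{N,k}$ be achieved, for fixed $k$, with time polynomial in $r$ and $\ln N$ per round?

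\end{document}
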